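# Reweighted Maximum Manifold Capacity Representations Maximize Soft-Margin Manifold Capacity up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Manifold Capacity Representations (MMCR) is a self-supervised method that maximizes the nuclear norm of a matrix of view centers. It is named after a different quantity, manifold capacity, which counts the randomly labelled data whose views a linear readout can classify. We determine, up to a logarithm, the largest soft-margin capacity of any $D$-dimensional encoder, and we show that a nuclear norm attains it.

Let $\Lambda_D$ be the sum of the top $D$ squared singular values of the augmentation operator. For every augmentation and every encoder, $P$ randomly labelled manifolds are linearly separable with probability at most $2De^{-P/(8\Lambda_D)}$. For every augmentation, an adversarially reweighted population MMCR objective attains the maximum squared-hinge capacity, up to a factor $O(\log D)$ and an arbitrarily small fixed increase in tolerance.

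For homogeneous augmentations, in which a compact group acts transitively on datum–view pairs, this maximum is $\Lambda_D$ up to a factor $O(\log D)$, and a factor $\sqrt{\log D}$ can occur. In that case, with enough views and batch size at least $D$, the optimal MMCR pretraining percent error determines the capacity per dimension to the same accuracy. Finally, for strings whose views have a fixed joint composition, the exponent of the capacity reaches the datum–view mutual information exactly when the exponent of the dimension reaches an explicit minimum entanglement entropy.

## 1 Introduction

In Multi-View Self-Supervised Learning (MVSSL), an encoder sees random transformations, or views, of unlabelled data. The embedded views of one datum form a manifold. A basic measure of the encoder is its *manifold capacity*: the number of such manifolds that a hyperplane can split according to random labels [1]. For single points in general position in $D$ dimensions, the answer is about $2D$ [2, 3].

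Yerxa et al. [4] turned this measure into a training principle, Maximum Manifold Capacity Representations (MMCR), which is also used to model visual cortex [5]. They start from replica formulas for randomly oriented manifolds, approximate each manifold by an ellipsoid, and arrive at the nuclear norm of the matrix of manifold centers. Schaeffer et al. [6] showed that invariant, uniform embeddings nearly optimize this objective when batch size and dimension are far apart. They also normalized the loss into a "pretraining percent error", and asked how the geometric viewpoint of MMCR connects to information theory.

These works leave open the question contained in the method's name. What is the maximum manifold capacity, and does a nuclear norm find it? If each view identifies its datum, every manifold can be collapsed to a point and Cover's theorem applies. Crops, masks and noise can destroy information, however, and then no useful encoder is invariant. Capacity now depends on the radii, dimensions and correlations of the manifolds, while the nuclear norm sees only their centers. An encoder could plausibly beat MMCR by producing large but low-dimensional manifolds that the readout projects away.

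We show that such strategies gain at most a logarithm. Our results are the following.

1. We bound the number of separable manifolds for **every encoder and every augmentation** by $O(\Lambda_D\log D)$, where $\Lambda_D$ is a spectral sum depending only on the augmentation. No margin, shape or general position is assumed (Theorem 3.1).
2. We prove that, for every augmentation, a reweighted population MMCR objective attains the maximum soft-margin capacity up to a factor $O(\log D)$ and a small increase in tolerance (Theorem 4.3, Corollary 4.4). For homogeneous augmentations with a spectral gap, the unweighted population objective does so as well (Theorem 4.5).
3. We relate the optimal pretraining percent error $e^*$, at any batch size at least $D$, to soft-margin capacity. Capacity per dimension is always $O((1-e^*)^2\log D)$. For homogeneous augmentations with enough views it is also $\Omega((1-e^*)^2)$ (Theorem 5.1).
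4. We prove a coding theorem for fixed-composition views of strings. It identifies the dimension exponent at which soft-margin capacity reaches the mutual information (Theorem 6.2).

## 2 Preliminaries

Throughout, $D\ge2$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Logarithms are natural, and negative powers of singular matrices are pseudo-inverses. Constants $A_\delta$ and $A_\gamma$ depend only on their subscripts.

### 2.1 Multi-View Self-Supervised Learning (MVSSL)

Let $X\in\mathcal X$ be a random datum and $Y\in\mathcal Y$ a random view of it, on standard Borel spaces. We call their joint law the *augmentation*. We write $\mathbb E_x$ for expectation given $X=x$, and $X'$ for a copy of $X$ independent of $(X,Y)$. An *encoder* is a bounded measurable map $f:\mathcal Y\to\mathbb R^D$. It is *normalized* if $|f|\equiv1$.

A *weight* is a function $a(x,y)\ge0$ with $\mathbb E\,a(X,Y)^2<\infty$. For bounded $\varphi$, define
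$$T\varphi(x)=\mathbb E_x\,\varphi(Y),\qquad T_a\varphi(x)=\mathbb E_x[a(x,Y)\varphi(Y)].$$
The contraction $T:L^2(Y)\to L^2(X)$ is the *augmentation operator*.

Call a bounded map $F:\mathcal Y\to\mathbb R^n$, with $n$ arbitrary, *admissible* if $\mathbb E FF^\top\preceq I$ and $\mathbb E|F|^2\le D$. Define
$$\Lambda_D(a)=\sup_{F\text{ admissible}}\mathbb E|T_aF|^2,\qquad \Lambda_D=\Lambda_D(1).$$
After a rotation, the nonzero coordinates of an admissible $F$ are $\sqrt{t_j}\varphi_j$, with $\varphi_j$ orthonormal, $t_j\le1$ and $\sum t_j\le D$. The supremum can therefore be restricted to orthonormal families of at most $D$ functions. In particular $1\le\Lambda_D\le D$. If $T$ is compact and $T^*T$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then
$$\Lambda_D=\lambda_1+\dots+\lambda_D .$$

**Definition 2.1 (Homogeneous Augmentation).** An augmentation is *homogeneous* if $(X,Y)$ has the law of $(hx_0,hy_0)$, where $x_0,y_0$ are fixed and $h$ is Haar distributed on a compact group acting measurably on $\mathcal X$ and $\mathcal Y$.

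Examples are masking a fixed number of symbols of a uniform string, flipping a fixed number of uniform bits, and moving a uniform point of a sphere by a fixed angle in a uniform direction.

### 2.2 Maximum Manifold Capacity Representations

MMCR samples $B$ independent data, each with $K$ conditionally independent views, and applies a normalized encoder. The rows of $C\in\mathbb R^{B\times D}$ are the mean embeddings of the data, and the loss is $-\|C\|_*$. We write $B$ for the batch size because $P$ will count the manifolds to be classified.

The population objective is
$$N(f,a)=\Big(\operatorname{Tr}\big(\mathbb E[T_af\,(T_af)^\top]\big)^{1/2}\Big)^2,\qquad N(f)=N(f,1).$$
Thus $N(f)$ is the limit of $\|C\|_*^2/B$ as $B,K\to\infty$.

**Proposition 2.2.** *Let $f$ be normalized, $\Sigma=\mathbb Eff^\top$ and $F=\Sigma^{-1/2}f$. Then $N(f,a)\le\mathbb E|T_aF|^2\le\Lambda_D(a)$.*

*Proof.* The map $v\mapsto\langle v,T_af\rangle$ from $\mathbb R^D$ to $L^2(X)$ has nuclear norm $\sqrt{N(f,a)}$. It is the composition of $\Sigma^{1/2}$, whose Frobenius norm is $1$, with $v\mapsto\langle v,T_aF\rangle$. The nuclear norm of a product is at most the product of the Frobenius norms. Finally, $F$ is admissible. ∎

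### 2.3 Manifold Capacity

Draw independent data $x_1,\dots,x_P$ and independent uniform labels $\epsilon_p\in\{\pm1\}$. The encoder is fixed before this draw. The readout $w$ is chosen after it.

**Definition 2.3 (Separability).** The sample is *separable* if some $w\in\mathbb R^D$ satisfies $\epsilon_p\langle w,f(y)\rangle>0$ for every $p$ and almost every view $y$ of $x_p$.

Exact separability is often too much to ask. Under additive Gaussian noise, for instance, two oppositely labelled data are never separable. We therefore also use a soft margin, a relaxation studied for manifolds in [7].

**Definition 2.4 (Soft-Margin Capacity).** Let
$$\mathcal E_P(f)=\mathbb E\,\inf_{w\in\mathbb R^D}\frac1P\sum_{p=1}^P\mathbb E_{x_p}\big(1-\epsilon_p\langle w,f(Y)\rangle\big)_+^2 .$$
For a tolerance $\delta\in(0,1)$, the *capacity* of $f$ is $P_\delta(f)=\sup\{P:\mathcal E_P(f)\le\delta\}$, or $0$ if there is no such $P$. The *maximum manifold capacity* is $P^*_\delta(D)=\sup_fP_\delta(f)$.

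The loss of a readout bounds its fraction of misclassified views, and the infimum is zero on separable samples. Averaging over the choice of one omitted datum shows that $\mathcal E_P(f)$ is nondecreasing in $P$. A constant encoder gives $P^*_\delta(D)\ge1$.

## 3 A High-Dimensional Probability Bound on Manifold Capacity

Our first result replaces the dimension in Cover's theorem by $\Lambda_D$, at the cost of a logarithm.

**Theorem 3.1.** *For every augmentation and every measurable $f:\mathcal Y\to\mathbb R^D$,*
$$\Pr[\text{a sample of size }P\text{ is separable}]\le 2D\exp\Big(-\frac{P}{8\Lambda_D}\Big).$$

The proof is in Appendix A, and the idea is as follows. Multiplying the embedding of each view by a nonnegative scalar never reverses a sign. After such a rescaling and a whitening, the embedding $g$ satisfies $\mathbb Egg^\top=I$ and $|g|^2\le2D$, and it vanishes wherever the top eigenfunctions of $T^*T$ are unusually large. For every bounded scalar function $\beta$, we then have
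$$\mathbb E|T(\beta g)|^2\le4\Lambda_D\,\mathbb E\beta^2 .$$

For $\beta=1$, this limits the centers of the manifolds. For $\beta$ linear in $g$, it limits the fluctuation of their second-moment matrices, so the manifolds cannot be low-dimensional either. One number thus controls both routes to high capacity. It follows that a perceptron-like iteration with step size $1/(8\Lambda_D)$ drives any vector towards zero by adding nonnegative combinations of signed views. These views therefore generate the whole space as a cone, and no separating hyperplane exists.

The bound can be tight up to the logarithm, even for exact separability.

**Proposition 3.2 (Random Cropping).** *Let $X$ consist of $m$ independent uniform variables on $[0,1]$. Let $Y$ reveal the position and contents of a uniformly random cyclic window of length $k$, where $k$ divides $m$. Then $\Lambda_D=1+(D-1)k/m$, and some encoder almost surely separates every labelling of $\lfloor Dk/m\rfloor$ data.*

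*Proof.* The operator $TT^*$ averages the conditional expectations onto windows. On the Efron–Stein component indexed by a set of positions, its eigenvalue is the probability that the window contains that set. This is $1$ for the constants, $k/m$ with infinite multiplicity for singletons, and at most $k/m$ otherwise.

Choose $m/k$ anchor positions spaced $k$ apart, so that each window contains exactly one. Give each anchor a block of $d=\lfloor Dk/m\rfloor$ coordinates. If the window contains anchor $j$, put $(1,X_j,\dots,X_j^{d-1})$ in block $j$ and zeros elsewhere. Polynomial interpolation within each block realizes any labelling of $d$ data. ∎

The logarithm cannot be removed entirely.

**Proposition 3.3.** *For infinitely many $D$, there are a homogeneous augmentation and an encoder that almost surely separates every labelling of $P$ data, where $P\ge\frac1{11}\Lambda_D\sqrt{\log D}$.*

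*Proof.* Let $m\ge1$ and $n=m+2$. Let $(X,Y)$ be a uniformly random orthonormal pair in $\mathbb R^n$. Let $f$ list the monomials of degree $2m$, so that $D=\binom{3m+1}{2m}\le2^{3m+1}$. For $P=m+1$, the readout
$$\sum_p\epsilon_p\prod_{q\ne p}\langle x_q,y\rangle^2$$
has sign $\epsilon_p$ at almost every unit vector $y\perp x_p$.

Here $T$ is the Funk transform. It annihilates odd spherical harmonics. On harmonics of degree $2\ell$, its singular value and multiplicity are
$$t_\ell=\prod_{j=1}^{\ell}\frac{2j-1}{n+2j-3},\qquad d_\ell=\frac{4\ell+n-2}{n-2}\binom{2\ell+n-3}{2\ell}.$$
Since $t_\ell$ decreases and $D=\sum_{\ell\le m}d_\ell$,
$$\Lambda_D=\sum_{\ell=0}^m\frac{4\ell+m}{m}\prod_{j=1}^\ell\frac{(n+2j-4)(2j-1)}{(n+2j-3)(2j)}\le\sum_{\ell=0}^m\frac5{\sqrt{2\ell+1}}\le5\sqrt{2m+1}.$$
Hence $P/\Lambda_D\ge\frac15\sqrt{(m+1)/2}\ge\frac1{11}\sqrt{\log D}$. ∎

## 4 A Nuclear Norm Characterization of Maximum Manifold Capacity

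The nuclear norm can be large because a minority of data or views is represented very well. Capacity requires most of them to be represented well. We therefore let an adversary reweight datum–view pairs at a quadratic cost.

**Definition 4.1 (Reweighted MMCR Loss).** For a normalized encoder $f$ and for $\kappa>0$, let
$$\mathcal R_P(f)=1-\inf_a\Big\{\mathbb E(1-a)^2+\frac{N(f,a)}P\Big\},\qquad V(\kappa)=1-\inf_a\Big\{\mathbb E(1-a)^2+\frac{\Lambda_D(a)}\kappa\Big\},$$
where the infima are over all weights.

Fixing $a\equiv1$ in $\mathcal R_P$ recovers the ordinary population MMCR objective. The function $V$ is nondecreasing, takes values in $[0,1]$, and depends only on $D$ and the augmentation.

We first show that a small value of $\mathcal R_P(f)$ certifies a good readout. We use that $t\mapsto t_+^2$ has a $2$-Lipschitz derivative, so that
$$\mathbb E(t-\xi)_+^2\le t_+^2+\mathbb E\xi^2\qquad\text{whenever }\mathbb E\xi=0. \tag{1}$$

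**Proposition 4.2.**

*(a) Let $f$ be an encoder, let $u:\mathcal X\to\mathbb R^D$ be square integrable, and put $M(x,y)=\langle u(x),f(y)\rangle$. Then*
$$\mathcal E_P(f)\le\mathbb E(1-M(X,Y))_+^2+(P-1)\,\mathbb EM(X',Y)^2 .$$

*(b) For bounded $F:\mathcal Y\to\mathbb R^n$ and $\kappa>0$,*
$$\min_u\Big\{\mathbb E\big(1-\langle u(X),F(Y)\rangle\big)_+^2+\kappa\,\mathbb E|u|^2\Big\}=\max_a\Big\{\mathbb E[2a-a^2]-\frac{\mathbb E|T_aF|^2}\kappa\Big\}.$$

*(c) Every normalized encoder satisfies $\mathcal E_P(f)\le\mathcal R_P(f)$.*

*Proof.* (a) Take $w=\sum_p\epsilon_pu(x_p)$. On a view $Y$ of $x_1$,
$$\epsilon_1\langle w,f(Y)\rangle=M(x_1,Y)+\sum_{p\ge2}\epsilon_1\epsilon_pM(x_p,Y).$$
Apply (1) conditionally on $(x_1,Y)$.

(b) The inequality "$\ge$" follows from $(1-t)_+^2\ge2a(1-t)-a^2$ by completing the square in $u$. The left side is continuous and strongly convex on $L^2$, so it has a minimizer $u$. Stationarity gives $\kappa u=T_aF$ for the weight $a=(1-\langle u,F\rangle)_+$. Hence
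$$\kappa\,\mathbb E|u|^2=\mathbb E|T_aF|^2/\kappa=\mathbb E[a\langle u,F\rangle]=\mathbb E[a-a^2].$$
Both objectives therefore equal $\mathbb Ea$ at this pair.

(c) Let $F=\Sigma^{-1/2}f$, and take the minimizer $u$ in (b) with $\kappa=P$. Since $\mathbb E\langle u(X'),F(Y)\rangle^2\le\mathbb E|u|^2$, part (a) bounds $\mathcal E_P(f)$ by the common value in (b). By Proposition 2.2, this value is at most $\mathcal R_P(f)$. ∎

Our main theorem says that the best such certificate is nearly the best that any encoder can do.

**Theorem 4.3.** *For every $\gamma\in(0,1)$ there is a constant $A_\gamma$ such that, for every augmentation and all $D\ge2$ and $P\ge1$,*
$$V\Big(\frac P{A_\gamma\log D}\Big)-\gamma\;\le\;\inf_f\mathcal E_P(f)\;\le\;\inf_{f\text{ normalized}}\mathcal R_P(f)\;\le\;V(A_\gamma P)+\gamma .$$

The proof is in Appendix B. The first inequality is a quantitative form of Theorem 3.1. A small fraction of the data cancels the signed sum of the remaining weighted centers, and this gives a dual certificate against all readouts at once. For the last inequality, a minimax argument finds one kernel that works for every weight. We then round that kernel to a normalized encoder in $D$ dimensions.

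**Corollary 4.4.** *Let the normalized encoder $\hat f$ minimize $\mathcal R_P$ to within $\gamma$. Then for every encoder $f$ and every $P'\ge A_\gamma^2P\log D$,*
$$\mathcal E_P(\hat f)\le\mathcal E_{P'}(f)+3\gamma .$$
*In particular, if $P\le P^*_\delta(D)/(A_\gamma^2\log D)$ and $\delta+3\gamma<1$, then $P_{\delta+3\gamma}(\hat f)\ge P$.*

*Proof.* We have $\mathcal E_P(\hat f)\le\mathcal R_P(\hat f)\le V(A_\gamma P)+2\gamma\le\mathcal E_{P'}(f)+3\gamma$. ∎

For homogeneous augmentations, the answer is explicit.

**Theorem 4.5.** *Let $\delta\in(0,1)$.*

*(a) Every augmentation satisfies $P^*_\delta(D)\le A_\delta\Lambda_D\log D$.*

*(b) Every homogeneous augmentation satisfies $V(\kappa)=\kappa/(\kappa+\Lambda_D)$ and $P^*_\delta(D)\ge\Lambda_D/A_\delta$.*

*(c) Suppose that the augmentation is homogeneous, $T$ is compact and $\lambda_D>\lambda_{D+1}$. Then the maximum of the unweighted objective $N(f)$ over normalized encoders is $\Lambda_D$. Every maximizer satisfies*
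$$\mathcal E_P(f)\le\frac{P-1}{P-1+\Lambda_D},\qquad\text{and hence}\qquad P_\delta(f)\ge\frac\delta{1-\delta}\Lambda_D .$$

*Proof.* (a) Optimizing over constant weights gives $V(\kappa)\ge\kappa/(\kappa+\Lambda_D)$. Apply Theorem 4.3 with $\gamma=(1-\delta)/2$.

(b) Let $a^h(x,y)=a(hx,hy)$. Invariance of the law gives $\Lambda_D(a^h)=\Lambda_D(a)$, and the Haar average of $a^h$ is the constant $\mathbb Ea$. Jensen's inequality, applied for each admissible $F$, gives $\Lambda_D(a)\ge(\mathbb Ea)^2\Lambda_D$. Also $\mathbb E(1-a)^2\ge(1-\mathbb Ea)^2$, so constant weights are optimal in $V$.

With $\gamma=\delta/3$, Theorem 4.3 now gives $\inf_f\mathcal E_P(f)<\delta$ whenever $P\le\delta\Lambda_D/(3A_\gamma)$. Together with $P^*_\delta(D)\ge1$, this proves the claim.

(c) Let $\varphi_1,\dots,\varphi_D$ be the top eigenfunctions. The group commutes with $T^*T$, so by the gap it acts orthogonally on their span. The functions
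$$k(x,y)=\sum_{j\le D}T\varphi_j(x)\,\varphi_j(y),\qquad\rho(y)=\sum_{j\le D}\lambda_j\varphi_j(y)^2$$
are therefore invariant. By transitivity, $k(X,Y)$ and $\rho(Y)$ almost surely equal their common mean $\Lambda_D$. Thus $f^*=(\sqrt{\lambda_j/\Lambda_D}\,\varphi_j)_{j\le D}$ is normalized, up to a null set, and $N(f^*)=\Lambda_D$. This is optimal by Proposition 2.2.

Any maximizer attains equality in Proposition 2.2. By the gap, its coordinates span the top eigenspace. We may therefore take $M=k/(\Lambda_D+P-1)$ in Proposition 4.2(a). Since $\mathbb Ek(X',Y)^2=\Lambda_D$, the bound follows. ∎

Without the gap, the reweighting can matter. Let $Y=(Y_1,Y_2)$ consist of independent uniform points of $\mathbb S^{D-2}$, and let $X=(j,Y_j)$ for an independent uniform $j\in\{1,2\}$. This augmentation is homogeneous, and $\Lambda_D=(D+1)/2$. The encoder $\Lambda_D^{-1/2}(1,\sqrt{(D-1)/2}\,Y_1)$ maximizes $N$, but it gives the same embedding distribution to all data with $j=2$. Hence $\mathcal E_2\ge1/8$. For $\delta<1/8$ its capacity is at most $1$, while the maximum capacity is $\Omega(D)$.

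## 5 Pretraining Percent Error as a Measure of Maximum Manifold Capacity

We now return to the loss that is computed in practice. For $B\ge D$, the pretraining percent error of [6] is $1-\|C\|_*/\sqrt{BD}$. Let $e^*=e^*(B,D,K)$ be the infimum of its expectation over normalized encoders. No weights appear in this quantity.

**Theorem 5.1.** *Let $B\ge D$, $K\ge1$ and $\delta\in(0,1)$. Every augmentation satisfies*
$$\frac{P^*_\delta(D)}D\le A_\delta(1-e^*)^2\log D\qquad\text{and}\qquad(1-e^*)^2\le\frac{\Lambda_D}D+\frac1K .$$
*Every homogeneous augmentation also satisfies*
$$\frac{P^*_\delta(D)}D\ge\frac1{A_\delta}\Big((1-e^*)^2-\frac1K\Big).$$

The proof is in Appendix C. For homogeneous augmentations with $K\ge2/(1-e^*)^2$, the maximum capacity per dimension is thus $(1-e^*)^2$, up to constants and one logarithm.

The term $1/K$ is needed. If $Y$ is uniform on $\mathbb S^{D-1}$ and independent of $X$, then $\Lambda_D=1$, yet the identity encoder has $\|C\|_*^2/(BD)\to1/K$ as $B\to\infty$.

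The second inequality also limits the compute scaling laws observed in [6]. With independently sampled data and $B\ge D$, no amount of training brings the expected percent error below $1-\sqrt{\Lambda_D/D+1/K}$.

## 6 An Information Theoretic Characterization of Maximum Manifold Capacity

How is capacity related to the information that a view carries about its datum? For a complex matrix $M$, let $\|M\|_{(D)}$ be the Euclidean norm of its $D$ largest singular values. This is a norm, and it does not increase on passing to a submatrix.

**Proposition 6.1.** *For a homogeneous augmentation on finite sets, let $J$ be the $0/1$ matrix of the support of $(X,Y)$. Then*
$$\Lambda_D=e^{I(X;Y)}\,\|J\|_{(D)}^2/\|J\|_F^2 .$$

*Proof.* The variables $X$, $Y$ and $(X,Y)$ are uniform on their supports, of sizes $n_X$, $n_Y$ and $n_{XY}=\|J\|_F^2$. In orthonormal bases, $T$ has matrix $(\sqrt{n_Xn_Y}/n_{XY})J$. Also $e^{I(X;Y)}=n_Xn_Y/n_{XY}$. ∎

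With Theorem 4.5, this says that $e^{I(X;Y)}$ is approximately the capacity when dimension is plentiful. For strings, we can say how much dimension is needed.

Let $p$ be a probability mass function with rational entries on a product $\mathcal A\times\mathcal B$ of finite alphabets, with mutual information $I(p)$. When $np$ is integral, the *fixed-composition augmentation* draws $(X,Y)\in\mathcal A^n\times\mathcal B^n$ uniformly among the pairs of strings whose joint empirical distribution is $p$. It is homogeneous under permutations of positions. Define
$$S(p)=\min\Big\{-\operatorname{Tr}\big(\psi\psi^*\log\psi\psi^*\big):\ \psi\in\mathbb C^{\mathcal A\times\mathcal B},\ |\psi_{ij}|^2=p_{ij}\text{ for all }i,j\Big\}.$$
This is the least entanglement entropy of a pure state on $\mathbb C^{\mathcal A}\otimes\mathbb C^{\mathcal B}$ whose measurement in the standard basis has law $p$.

**Theorem 6.2.** *Fix $\delta\in(0,1)$ and $\Delta>0$, and let $D=\lceil e^{n\Delta}\rceil$. For the fixed-composition augmentation,*
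$$\lim_{n\to\infty}\frac1n\log P^*_\delta(D)=I(p)\quad\text{if }\Delta\ge S(p),$$
$$\limsup_{n\to\infty}\frac1n\log P^*_\delta(D)<I(p)\quad\text{if }\Delta<S(p).$$

The proof is in Appendix D. Phases enter because the indicator of a single composition is a Fourier coefficient of the tensor powers $\psi^{\otimes n}$. Two cases can be computed by hand.

**Masking.** Mask a fraction $\mu$ of a balanced string over $k$ symbols. For every choice of phases, $\psi\psi^*$ has the eigenvalue $\mu+(1-\mu)/k$ once and the eigenvalue $(1-\mu)/k$ with multiplicity $k-1$. For bits with 75% masking, $I=0.25$ bits and $S\approx0.544$ bits. To exponential order, classifying $2^{0.25n}$ manifolds therefore requires about $2^{0.544n}$ dimensions, and that many suffice.

**Bit flips.** Flip a fraction $\tau<1/2$ of a balanced bit string. The entropy increases with $|\det\psi|$, which is smallest when $\psi$ is nonnegative. Hence $S=h(\frac12-\sqrt{\tau(1-\tau)})$, where $h$ is the binary entropy. The same expression appears in the first linear programming bound for binary codes [8]. At $\tau=0.1$, we get $I\approx0.531$ bits and $S\approx0.722$ bits.

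## 7 Relationship to Capacity Theory and Spectral Self-Supervised Learning

The capacity theories we know of take the representation as given. The replica calculations of [1, 7] treat randomly oriented manifolds, and Wakhloo et al. [9] add Gaussian correlations. Farrell et al. [10] count dichotomies exactly for orbits under equivariant representations. Slatton et al. [11] derive capacity formulas for continuous labels, and Häberle and Bölcskei [12] extend function counting to low-dimensional data. Our upper bounds hold for all encoders of a given augmentation, which is what makes it possible to identify a maximum.

The augmentation operator itself is standard [13], and its top eigenfunctions are known to be optimal for approximating functions that vary little across views [14, 15]. Yerxa et al. [4] already described the MMCR optimum through these eigenfunctions, so the form of $f^*$ in Theorem 4.5(c) is theirs. These results do not bound the number of manifolds that other encoders can separate.

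Several of our tools have precedents. Lemma A.1 is a version for distributions of the leverage-reducing reweighting of Cohen et al. [16], and is related to Forster's transform [17]. Lemma A.3 is in the spirit of Gross's golfing scheme [18]. Lemma C.1 uses a truncation argument like that of Haagerup and Musat [19]. Appendix D uses the method of types [20] and the typical-subspace argument from entanglement theory [21]. The quantity $S(p)$ is an entropic analogue of phaseless rank [22].

## 8 Discussion

MMCR was derived from manifold capacity through a series of approximations. After a reweighting of views, and for a soft margin, these approximations together cost at most a factor $O(\log D)$ and a small increase in tolerance. For homogeneous augmentations, the single number $\Lambda_D$ links capacity to the pretraining loss and to mutual information.

The results have limits. Our general lower bounds concern the squared-hinge soft margin, since overlapping views can rule out exact separation. Our upper bounds do not cover a criterion that only counts misclassified views and ignores the size of the errors. We optimize over all measurable encoders with random labels, so we make no claim about architectures, training dynamics or semantic tasks. Finally, the worst-case ratio $P^*_\delta(D)/\Lambda_D$ lies between orders $\sqrt{\log D}$ and $\log D$, and we do not know its exact order.

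## Appendix A: Proof of Theorem 3.1

We prove three lemmas, in the generality that Appendix B also needs.

**Lemma A.1 (Rescaling).** *Let $f$ be an encoder and $\eta\in(0,1)$. There is $\omega:\mathcal Y\to[0,1]$ with $\Pr[\omega(Y)<1]\le\eta$ such that the following holds. With $\Sigma=\mathbb E\,\omega^2ff^\top$ and $g=\Sigma^{-1/2}\omega f$, we have, at every $y$,*
$$\omega f=\Sigma^{1/2}g,\qquad|g|^2\le D/\eta .$$

We regard $g$ as a map into $\operatorname{range}\Sigma\cong\mathbb R^d$, where $d\le D$. Then $\mathbb Egg^\top=I_d$.

*Proof.* Put $L=D/\eta$. For $\Sigma\succeq0$, let
$$\ell_\Sigma(y)=\sup_w\big(2\langle w,f(y)\rangle-w^\top\Sigma w\big).$$
This equals $f(y)^\top\Sigma^{-1}f(y)$ if $f(y)\in\operatorname{range}\Sigma$, and $+\infty$ otherwise. Starting from $\omega_0=1$, set
$$\Sigma_t=\mathbb E\,\omega_t^2ff^\top,\qquad\omega_{t+1}^2=\min(1,L/\ell_{\Sigma_t}).$$
By induction, $\omega_t$ and $\Sigma_t$ are nonincreasing, and $\omega_t>0$ and $\ell_{\Sigma_t}<\infty$ almost surely. Therefore
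$$\mathbb E\min(\ell_{\Sigma_t},L)=\operatorname{Tr}(\Sigma_t^{-1}\Sigma_{t+1})\le D,$$
so $\Pr[\ell_{\Sigma_t}>L]\le\eta$.

Let $\omega$ and $\Sigma$ be the limits, so that $\Sigma=\mathbb E\,\omega^2ff^\top$. Exchanging two suprema shows that $\ell_{\Sigma_t}\uparrow\ell_\Sigma$ pointwise. Hence $\omega^2=\min(1,L/\ell_\Sigma)$ and $\Pr[\omega<1]\le\eta$. Wherever $\omega>0$, we have $f\in\operatorname{range}\Sigma$ and $|g|^2=\omega^2\ell_\Sigma\le L$. Wherever $\omega=0$, we have $g=0$. ∎

**Lemma A.2 (Multipliers).** *Let $a$ be a weight with $\Lambda_D(a)\le\Lambda$, where $0<\Lambda<\infty$. There is $\rho:\mathcal Y\to[0,\infty)$ with $\mathbb E\rho\le\Lambda$ such that*
$$\mathbb E|T_a(\beta g)|^2\le\mathbb E\Big[\beta^2\Big(\rho+\frac\Lambda D|g|^2\Big)\Big]$$
*for all bounded $\beta:\mathcal Y\to\mathbb R$ and all bounded $g:\mathcal Y\to\mathbb R^d$ with $\mathbb Egg^\top=I_d$.*

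*Proof.* By density, $T_a$ extends to a bounded operator on $L^2(Y)$, and $\sum_j\|T_a\varphi_j\|^2\le\Lambda$ for every orthonormal family of at most $D$ functions. The spectral subspace of $T_a^*T_a$ for $(\Lambda/D,\infty)$ therefore has dimension less than $D$.

Let $\varphi_j$ be an orthonormal eigenbasis of this subspace, with eigenvalues $\mu_j$, and put $\rho=\sum_j\mu_j\varphi_j^2$. Then $\mathbb E\rho=\sum_j\mu_j\le\Lambda$. Applying the spectral theorem to each coordinate of $\beta g$ gives
$$\mathbb E|T_a(\beta g)|^2\le\sum_j\mu_j\big|\mathbb E[\varphi_j\beta g]\big|^2+\frac\Lambda D\,\mathbb E[\beta^2|g|^2].$$
The coordinates of $g$ are orthonormal, so Bessel's inequality gives $|\mathbb E[\varphi_j\beta g]|^2\le\mathbb E[\varphi_j^2\beta^2]$. ∎

**Lemma A.3 (Cancellation).** *Let $a$ be a weight and $\bar a(y)=\mathbb E[a\mid Y=y]$. Let $g:\mathcal Y\to\mathbb R^d$ be bounded, with $\mathbb Egg^\top=I_d$ and $1\le d\le D$. Assume that:*

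- *$\bar a\ge\eta_0>0$ and $\mathbb E[a^2\mid Y]\le M_0$ wherever $g\ne0$;*
- *$\mathbb E|T_a(\beta g)|^2\le\Lambda_0\,\mathbb E\beta^2$ for every bounded $\beta$ that vanishes where $g$ does.*

*Fix $0<s\le\min(1,\eta_0^2/(2\Lambda_0))$. Given a sample of size $m$ and a vector $v_0=v\in\mathbb R^d$, define*
$$\beta_t(y)=\frac{2s}{\bar a(y)}\big(\epsilon_t\langle v_{t-1},g(y)\rangle\big)_-,\qquad v_t=v_{t-1}+\epsilon_tT_a(\beta_tg)(x_t),$$
*with $\beta_t=0$ where $g=0$. Put*
$$r(v)=|v_m|,\qquad q(v)^2=\sum_t\mathbb E_{x_t}[a^2\beta_t^2],\qquad\Phi(z)^2=\sum_t\mathbb E_{x_t}\big(\epsilon_t\langle z,g\rangle\big)_-^2 .$$
*Let $r_*^2$ and $q_*^2$ be the sums of $r(v)^2$ and $q(v)^2$ over the $2d$ signed basis vectors $v$. Then*
$$\mathbb E\,r(v)^2\le e^{-sm}|v|^2,\qquad\mathbb E\,q(v)^2\le2sM_0\eta_0^{-2}|v|^2, \tag{2}$$
*and, simultaneously for all $z\in\mathbb R^d$,*
$$\langle z,v\rangle\le r(v)|z|+q(v)\Phi(z),\qquad|z|\le r_*|z|+q_*\Phi(z). \tag{3}$$

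*Proof.* Condition on $v_{t-1}$, and note that $\beta_t$ is independent of $x_t$. For a uniform sign $\epsilon$ and a real number $c$, we have $\mathbb E[\epsilon(\epsilon c)_-]=-c/2$ and $\mathbb E(\epsilon c)_-^2=c^2/2$. Hence
$$\mathbb E[v_t-v_{t-1}]=-s\,\mathbb E[\langle v_{t-1},g\rangle g]=-sv_{t-1},\qquad\mathbb E\beta_t^2\le2s^2\eta_0^{-2}|v_{t-1}|^2 .$$
By the second assumption, $\mathbb E|v_t-v_{t-1}|^2\le s|v_{t-1}|^2$. It follows that $\mathbb E|v_t|^2\le(1-s)|v_{t-1}|^2$, which gives the first bound in (2). Summing a geometric series gives the second.

Next, since $a\beta_t\ge0$,
$$\langle z,v\rangle=\langle z,v_m\rangle-\sum_t\mathbb E_{x_t}\big[a\beta_t\,\epsilon_t\langle z,g\rangle\big]\le r(v)|z|+\sum_t\mathbb E_{x_t}\big[a\beta_t(\epsilon_t\langle z,g\rangle)_-\big].$$
Cauchy–Schwarz gives the first bound in (3). Apply it to the signed basis vector for which $\langle z,v\rangle=|z_j|$, and take Euclidean norms over $j$. This gives the second. ∎

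**Proof of Theorem 3.1.** Normalizing $f$ where it is nonzero, and replacing its zero values by a unit vector, preserves separability. So assume that $f$ is normalized.

Take $\rho$ from Lemma A.2 with $a=1$ and $\Lambda=\Lambda_D$. The set $G=\{\rho\le2\Lambda_D\}$ has probability strictly greater than $1/2$. Apply Lemma A.1 to $f\mathbf 1_G$ with $\eta=1/2$, and put $\theta=\omega\mathbf 1_G$. Then $\Pr[\theta=1]>0$, so $d\ge1$. Moreover, $g$ vanishes outside $G$ and $|g|^2\le2D$. Lemma A.3 therefore applies with
$$\eta_0=M_0=1,\qquad\Lambda_0=4\Lambda_D,\qquad s=1/(8\Lambda_D),\qquad m=P .$$

Suppose that $w$ separates the sample and that $r_*<1$. Let $z=\Sigma^{1/2}w$. Since $\langle z,g\rangle=\theta\langle w,f\rangle$, we have $\Phi(z)=0$, and (3) forces $z=0$. Separation is strict, so $\theta=0$, and hence $g=0$, at almost every view of every $x_p$. Then no iterate moves, and $r_*^2=2d\ge2$. This is a contradiction.

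Separability thus implies $r_*\ge1$. By (2) and Markov's inequality, this event has probability at most $2De^{-sP}$. ∎

## Appendix B: Proof of Theorem 4.3

**Proposition B.1.** *Let $\eta\in(0,\frac12]$, $\kappa>0$ and $P\ge8\eta^{-5}\kappa\log(8D/\eta^2)$. Every encoder satisfies $\mathcal E_P(f)\ge V(\kappa)-18\eta$.*

*Proof.* Taking $F=1$ shows that $\Lambda_D(a)\ge(\mathbb Ea)^2$, so $V(\kappa)\le\kappa$. We may therefore assume $\kappa>\eta$, which gives $\eta P\ge1$.

Fix a weight $a$ with $\mathbb E[2a-a^2]-\Lambda_D(a)/\kappa>0$. It suffices to prove that $\mathcal E_P(f)\ge\mathbb E[2a-a^2]-18\eta$. Note that $\Lambda_D(a)\le\kappa$ and $\mathbb Ea^2\le4$.

*Step 1: trimming.* Take $\rho$ from Lemma A.2 with $\Lambda=\kappa$, and let
$$G=\{\rho\le\kappa/\eta,\ \ \mathbb E[a^2\mid Y]\le4/\eta,\ \ \bar a\ge\eta\}.$$
Apply Lemma A.1 to $f\mathbf 1_G$, and put $\theta=\omega\mathbf 1_G$ and $b=a\theta$. Pointwise,
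$$(2a-a^2)-(2b-b^2)\le2a(1-\theta)-a^2(1-\theta)^2\le\min(1,2a)\mathbf 1_{\theta<1}.$$
The event $\{\theta<1\}$ is covered by $\{\bar a<\eta\}$ and an event of probability at most $3\eta$. Since $\mathbb E[2a\mathbf 1_{\bar a<\eta}]\le2\eta$,
$$\mathbb E[2b-b^2]\ge\mathbb E[2a-a^2]-5\eta. \tag{4}$$

*Step 2: splitting the sample.* Let $m=\lceil\eta P\rceil\le2\eta P$, and define
$$\Psi=\sum_{p\le P-m}\mathbb E_{x_p}[2b-b^2],\qquad v=\sum_{p\le P-m}\epsilon_pT_ag(x_p).$$
Then $\Psi\le P$, and (4) gives $\mathbb E\Psi\ge P(\mathbb E[2a-a^2]-7\eta)$. Since $g$ is admissible, $\mathbb E|v|^2\le P\kappa$.

Define $\Phi$ as in Lemma A.3, using the last $m$ data. For any $w$, put $z=\Sigma^{1/2}w$, so that $\theta\langle w,f\rangle=\langle z,g\rangle$. Use $(1-t)_+^2\ge2b(1-t)-b^2$ on the first $P-m$ data, and $(1-t)_+\ge(\theta t)_-$ on the others. This gives
$$\sum_{p=1}^P\mathbb E_{x_p}\big(1-\epsilon_p\langle w,f\rangle\big)_+^2\ge\Psi-2\langle z,v\rangle+\Phi(z)^2. \tag{5}$$
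If $d=0$, the right side is $\Psi$ and we are done.

*Step 3: cancelling $v$.* Lemma A.3 applies to the last $m$ data with
$$\eta_0=\eta,\qquad M_0=4/\eta,\qquad\Lambda_0=2\kappa/\eta,\qquad s=\eta^4/(8\kappa).$$
Our assumption on $P$ gives $8De^{-sm}\le\eta^2$. Since $v$ is independent of these data, (2) yields
$$\mathbb E\,q(v)^2\le\eta P,\qquad\mathbb E\,r(v)^2\le e^{-sm}P\kappa,\qquad\mathbb E\,q_*^2\le2D\eta/\kappa,\qquad\mathbb E\,r_*^2\le\eta^2/4 .$$
By Cauchy–Schwarz, $\mathbb E[q_*r(v)]\le\frac\eta2\sqrt{\eta P}$. Hence the event
$$\Omega=\big\{r_*\le\tfrac12,\ \ q_*r(v)\le\sqrt{\eta P}\big\}$$
fails with probability at most $\eta^2+\eta/2\le\eta$.

On $\Omega$, (3) gives $|z|\le2q_*\Phi(z)$, and therefore $\langle z,v\rangle\le Z\Phi(z)$ with $Z=q(v)+2\sqrt{\eta P}$. So, for every $w$, the left side of (5) is at least
$$\Psi-Z^2\ge\Psi-2q(v)^2-8\eta P .$$
Outside $\Omega$, it is at least $0\ge\Psi-P$. Taking expectations,
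$$P\,\mathcal E_P(f)\ge\mathbb E\Psi-11\eta P\ge P\big(\mathbb E[2a-a^2]-18\eta\big).\qquad∎$$

**Proposition B.2.** *Let $\eta\in(0,\frac12]$, $\kappa\ge8/\eta$ and $\sigma^2=\eta\kappa/20$. There are a normalized encoder $f$ and a map $u:\mathcal X\to\mathbb R^D$ with $\mathbb Euu^\top\preceq I$ and $|u|^2\le D/\eta$ such that*
$$\mathbb E\big(1-\langle u(X),f(Y)\rangle/\sigma\big)_+^2\le V(\kappa)+4\eta .$$

*Proof.* *Step 1: minimax.* We use Fan's theorem [23] in the following form. Let $H(a,F)$ be concave and upper semicontinuous in $a$ on a compact convex set. Suppose that the family of functions $H(\cdot,F)$ is closed under convex combinations. Then $\inf_F\max_aH=\max_a\inf_FH$.

For admissible $F$, let
$$H(a,F)=\mathbb E[2a-a^2]-\mathbb E|T_aF|^2/\kappa .$$
This is concave and continuous in $a\in L^2$, and hence weakly upper semicontinuous. We may restrict $a$ to the weakly compact convex set $\{a\ge0:\mathbb E(1-a)^2\le1\}$, since every other weight has $H(a,F)<0=H(0,F)$. Convex combinations are realized by the admissible concatenations $(\sqrt tF_1,\sqrt{1-t}F_2)$.

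Thus $\inf_F\max_aH=V(\kappa)$. By Proposition 4.2(b), there are an admissible $F:\mathcal Y\to\mathbb R^n$ and a map $u_0$ with
$$\mathbb E(1-\langle u_0,F\rangle)_+^2+\kappa\,\mathbb E|u_0|^2\le V(\kappa)+\eta .$$
Set $F$ to zero where $|F|^2>D/\eta$. It remains admissible, and the left side increases by at most $\eta$.

*Step 2: reducing the dimension.* Let $\Gamma$ be a $(D-1)\times n$ matrix with independent $\mathcal N(0,1/(D-1))$ entries, and put $M(x,y)=\langle\Gamma u_0(x),\Gamma F(y)\rangle$. Over $\Gamma$, this has mean $\langle u_0(x),F(y)\rangle$ and variance at most
$$\frac{2|u_0(x)|^2|F(y)|^2}{D-1}\le\frac4\eta|u_0(x)|^2\le\frac\kappa2|u_0(x)|^2 .$$
On independent pairs, admissibility and the first of these variance bounds give $\mathbb E_\Gamma\mathbb EM(X',Y)^2\le5\,\mathbb E|u_0|^2$. By (1), some $\Gamma$ therefore satisfies
$$\mathbb E(1-M(X,Y))_+^2+\frac\kappa{10}\,\mathbb EM(X',Y)^2\le V(\kappa)+2\eta\le2 .$$

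*Step 3: normalizing.* Whitening $\Gamma u_0$ lets us write $M=\langle u_1,f_1\rangle$ in at most $D-1$ dimensions, with $\mathbb Eu_1u_1^\top=I$. Then $\mathbb E|f_1|^2=\mathbb EM(X',Y)^2\le20/\kappa$.

Set $u_1$ to zero where $|u_1|^2>D/\eta$, and set $f_1$ to zero where $|f_1|>1/\sigma$. Each event has probability at most $\eta$, so the hinge term increases by at most $2\eta$. Finally, take
$$u=(u_1,0,\dots,0),\qquad f=\Big(\sigma f_1,0,\dots,0,\sqrt{1-\sigma^2|f_1|^2}\Big).\qquad∎$$

**Proof of Theorem 4.3.** The first inequality follows from Proposition B.1 with $\eta=\gamma/18$. The second is Proposition 4.2(c).

For the third, apply Proposition B.2 with $\eta=\gamma/5$ and $\kappa=20P/\eta^2$, so that $P/\sigma^2=\eta$. Write $M=\langle u,f\rangle/\sigma$. Since $\mathbb Euu^\top\preceq I$, duality of the nuclear and operator norms gives, for every weight $a$,
$$\sqrt{N(f,a)}\ge|\mathbb E\langle u,T_af\rangle|=\sigma\,|\mathbb E[aM]| .$$
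Hence $N(f,a)/P\ge(\mathbb E[aM])^2/\eta\ge2\,\mathbb E[aM]-\eta$. It follows that
$$\mathcal R_P(f)\le\sup_a\mathbb E[2a(1-M)-a^2]+\eta=\mathbb E(1-M)_+^2+\eta\le V(\kappa)+\gamma .\qquad∎$$

## Appendix C: Proof of Theorem 5.1

**Lemma C.1.** *Let $f$ be normalized and $L>0$. Let $\mathcal U$ be the set of maps $u:\mathcal X\to\mathbb R^D$ with $\mathbb Euu^\top\preceq I$ and $|u|^2\le L$. Put $\nu=\sup_{u\in\mathcal U}\mathbb E\langle u,Tf\rangle$. Then, for all $B$ and $K$,*
$$\mathbb E\|C\|_*\ge B\nu/\sqrt{B+L}.$$

*Proof.* Fix $u\in\mathcal U$, and let $U$ be the matrix with rows $u_p=u(x_p)$. Put
$$Q=U^\top U,\qquad t=B+L,\qquad H=Q(tI+Q)^{-1},\qquad W=U(I-H).$$
The scalar inequality $(t+c)^2\ge4tc$ gives $\|W\|_{\rm op}\le\sqrt t/2$, $H^2\preceq Q/(4t)$ and $HQH\preceq Q^2/(4t)$.

The matrix $W$ depends on the data and not on their views. With $u'(x)=\mathbb E[Hu_1\mid x_1=x]$, we therefore have
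$$\frac{\sqrt t}2\,\mathbb E\|C\|_*\ge\mathbb E\langle W,C\rangle=B\,\mathbb E\langle u-u',Tf\rangle. \tag{6}$$
By Jensen's inequality and exchangeability,
$$|u'(x_1)|^2\le\frac{\mathbb E[u_1^\top Qu_1\mid x_1]}{4t}\le\frac{L(L+B)}{4t}=\frac L4,$$
$$\mathbb Eu'u'^\top\preceq\frac{\mathbb E[HQH]}B\preceq\frac{\mathbb EQ^2}{4tB}\preceq\frac{BL+B^2}{4tB}I=\frac I4 .$$
Thus $2u'\in\mathcal U$, and $\mathbb E\langle u',Tf\rangle\le\nu/2$. Take the supremum over $u$ in (6). ∎

**Proof of Theorem 5.1.** By definition, $D(1-e^*)^2=\sup_f(\mathbb E\|C\|_*)^2/B$. A constant encoder shows that this is at least $1$.

*First inequality.* Put
$$\eta=\frac{1-\delta}{44},\qquad\kappa=\frac{\eta^5P^*_\delta(D)}{8\log(8D/\eta^2)} .$$
This is finite by Theorem 4.5(a). If $\kappa<8/\eta$, then $P^*_\delta(D)\le A_\delta\log D$ and we are done.

Otherwise, Proposition B.1 gives $V(\kappa)\le\delta+18\eta$. Proposition B.2 then gives $f$ and $u$ whose hinge term is at most $\delta+22\eta=(1+\delta)/2$. By Jensen's inequality,
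$$\mathbb E\langle u,Tf\rangle\ge c\,\sigma,\qquad c=1-\sqrt{(1+\delta)/2}>0 .$$
Apply Lemma C.1 with $L=D/\eta\le B/\eta$. This gives
$$D(1-e^*)^2\ge\frac{c^2\sigma^2}{1+1/\eta}\ge\frac{P^*_\delta(D)}{A_\delta\log D}.$$

*Second inequality.* Let $\tilde C$ be the matrix of centers of $F=\Sigma^{-1/2}f$, where $\Sigma=\mathbb Eff^\top$. Almost surely, $\|C\|_*=\|\tilde C\Sigma^{1/2}\|_*\le\|\tilde C\|_F$. Moreover,
$$\frac{\mathbb E\|\tilde C\|_F^2}B=\Big(1-\frac1K\Big)\mathbb E|TF|^2+\frac{\mathbb E|F|^2}K\le\Lambda_D+\frac DK .$$

*Third inequality.* Combine the second with Theorem 4.5(b). ∎

## Appendix D: Proof of Theorem 6.2

Let $k=|\mathcal A||\mathcal B|$. For a table $\mathbf n$ of joint symbol counts, let $J_{\mathbf n}$ be the $0/1$ matrix of the string pairs with those counts, and put $\hat J_{\mathbf n}=J_{\mathbf n}/\|J_{\mathbf n}\|_F$.

We use three standard facts about types [20]:

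- There are at most $(n+1)^k$ tables with total $n$.
- Each such table has $\|J_{\mathbf n}\|_F^2=e^{nH(\mathbf n/n)+O(\log n)}$, where $H$ is Shannon entropy.
- Under $p^{\otimes n}$, the table $np$ has probability at least $(n+1)^{-k}$.

The second fact, applied also to the marginals, gives $I(X;Y)=nI(p)+O(\log n)$. Theorem 4.5 and Proposition 6.1 now give
$$\log P^*_\delta(D)=nI(p)+2\log\|\hat J_{np}\|_{(D)}+O(\log n). \tag{7}$$

For phases $\theta\in[0,2\pi]^{\mathcal A\times\mathcal B}$, let $\psi_\theta$ have entries $\sqrt{p_{ij}}\,e^{\mathrm i\theta_{ij}}$. Grouping string pairs by their tables gives
$$\psi_\theta^{\otimes n}=\sum_{\mathbf n}e^{\mathrm i\langle\theta,\mathbf n\rangle}\sqrt{\pi_{\mathbf n}}\,\hat J_{\mathbf n}, \tag{8}$$
where $\pi_{\mathbf n}$ is the probability of the table $\mathbf n$ under $p^{\otimes n}$.

**If $\Delta<S(p)$.** Fourier inversion in (8) and the triangle inequality give
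$$\|\hat J_{np}\|_{(D)}\le(n+1)^{k/2}\max_\theta\|\psi_\theta^{\otimes n}\|_{(D)} .$$
Let $s_\theta$ be the probability vector of squared singular values of $\psi_\theta$. For $\alpha>1$, let $H_\alpha(s)=\frac1{1-\alpha}\log\sum_js_j^\alpha$. By Hölder's inequality,
$$\|\psi_\theta^{\otimes n}\|_{(D)}^2\le\exp\big[(1-1/\alpha)(\log D-nH_\alpha(s_\theta))\big].$$
As $\alpha\downarrow1$, $H_\alpha$ increases to $H$, and by Dini's theorem the convergence is uniform on the simplex. Some $\alpha>1$ therefore has $\min_\theta H_\alpha(s_\theta)>\Delta$. Thus $\|\hat J_{np}\|_{(D)}$ is exponentially small, and (7) proves the claim.

**If $\Delta>S(p)$.** Choose $\theta$ attaining $S(p)$, and let $n'=n-\lceil n^{3/4}\rceil$. The law of large numbers for $s_\theta^{\otimes n'}$ gives $\|\psi_\theta^{\otimes n'}\|_{(D)}\to1$.

Apply (8) at length $n'$. The terms with $\|\mathbf n-n'p\|_\infty>n^{2/3}$ have disjoint supports and vanishing total probability, so their sum has Frobenius norm $o(1)$. For large $n$, some table $\mathbf n$ with total $n'$, with $\pi_{\mathbf n}>0$ and with $\|\mathbf n-n'p\|_\infty\le n^{2/3}$ therefore satisfies
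$$\|\hat J_{\mathbf n}\|_{(D)}\ge\tfrac12(n+1)^{-k}.$$

For large $n$, the table $np-\mathbf n$ is nonnegative. Appending a fixed pair of suffixes with these counts exhibits $J_{\mathbf n}$ as a submatrix of $J_{np}$. Both matrices have squared Frobenius norm $e^{nH(p)+o(n)}$. Hence
$$e^{-o(n)}\le\|\hat J_{np}\|_{(D)}\le1,$$
and (7) proves the claim.

**If $\Delta=S(p)$.** For $D'\ge D$, every matrix satisfies $\|M\|_{(D)}^2\ge(D/D')\|M\|_{(D')}^2$. Apply the previous case with $D'=\lceil e^{n(\Delta+\varepsilon)}\rceil$, and let $\varepsilon\downarrow0$. ∎
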